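\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MRV}{\mathrm{MRV}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Recovering tail behaviour from extreme geometric quantiles and halfspace depths}
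\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the tail of a distribution on $\R^d$ can be recovered from its extreme geometric quantiles or its extreme halfspace depth regions. Under finite variance, the norms of the extreme geometric quantiles reveal the critical order of the finite moments, with one family of exceptions: $d$ is even, and the tail is regularly varying with index $d+1+j$, $j$ even, and a polynomial spectral density of degree $j$. Every such tail occurs as an exception. In the plane, a distribution with infinite third moment can have exactly the Gaussian quantiles beyond any prescribed level. Outside this family, regular variation with a non-integer index larger than $2$ is equivalent to regular variation of a remainder term in the quantiles. We give the exact condition on the sample size under which the sample quantiles recover this term. For halfspace depth, a limit shape of the rescaled regions forces regular variation if and only if the index is a non-integer larger than $1$.
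\end{abstract}

\tableofcontents

\section{Introduction}

On the real line, the extreme quantiles of a distribution and its tail carry the same information. In higher dimensions there are several notions of quantile, and this equivalence has to be examined for each. We consider the geometric quantiles of \citet{Cha96} and the halfspace depth of \citet{Tuk75}. \citet{SKV23} asked whether the extremal behaviour of these two geometric measures characterises the tail, and in particular whether it separates light tails from heavy ones. Existing asymptotic results start from an assumption on the tail and deduce the behaviour of the geometric measure. Our subject is the converse direction.

The full family of geometric quantiles determines the distribution \citep{Kol97}. For regularly varying distributions with infinite variance, the tail governs the leading term of the extreme quantiles \citep{GS15}. Under finite variance, however, the leading term depends only on the covariance matrix. This is the paradox of \citet{GS17}. \citet{SKV23,SKV26} proposed to resolve it by higher order expansions, and computed the next term under a third moment condition. The first of these papers leaves open the case of a finite second and an infinite third moment. On the basis of simulations, it suggests that the speed of convergence discriminates between tails.

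We show that this suggestion is correct in odd dimensions, and we identify how it fails in even ones. Consider the order up to which the norms of the extreme quantiles can be matched by those of a compactly supported distribution. Theorem~\ref{thm:main} states that this order equals the critical order of the finite moments, unless $d$ is even and the tail belongs to an explicit family, which we call \emph{silent}. Neither a density nor regular variation is assumed. Each silent tail can be attached to a Gaussian distribution without changing any quantile beyond a prescribed level (Theorem~\ref{thm:twin}). Hence, in the plane, no expansion of any order separates all light tails from all heavy ones. Outside the silent family, we characterise multivariate regular variation of any non-integer index $\gamma>2$ through the quantiles, and give a formula for the limit measure (Theorem~\ref{thm:rv}). This includes the open range $2<\gamma<3$. Theorem~\ref{thm:sample} is the sample version, with a necessary and sufficient condition linking the level to the sample size.

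For halfspace depth, \citet{HE17} showed that the extreme regions of a regularly varying distribution have a limit shape. Decay rates for the population and sample depths are given in \citet{SKV23,SKV25}. Depth does not determine a distribution in general \citep{Nag21}. Nevertheless, Theorem~\ref{thm:depth} shows that a limit shape implies regular variation precisely when the index is a non-integer larger than $1$.

Our proofs for geometric quantiles use the inversion formula of \citet{Kon25}, who also showed that it is local in odd dimensions and nonlocal in even ones. That formula needs exact knowledge of the geometric distribution function, on all of $\R^d$ when $d$ is even. We only have asymptotic knowledge of the norms of the quantiles. We transfer this knowledge to the potential $\E\|x-X\|$ by convex duality, and then isolate the contribution of the unknown central part. Subtracting moment terms before proving a Tauberian theorem is a classical idea for Laplace transforms \citep[Theorem~8.1.6]{BGT87}. For depth, a convexity argument leads to the Cram\'er--Wold theorem for regular variation of \citet{BDM02} and \citet{BL09}. Our counterexamples for depth adapt constructions of \citet{HL06}, \citet{BL09} and \citet{Nag21}.

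\medskip
{\it Notation.} Throughout, $d\ge2$, $B^d$ is the open unit ball, $S^{d-1}$ is the unit sphere, and $X$ has law $P$. We write $V\in RV_{-\gamma}$ if $V$ is positive, measurable and $V(tr)/V(t)\to r^{-\gamma}$ as $t\to\infty$ for all $r>0$. We write $P\in\MRV(V,\nu)$ if $P(t\,\cdot)/V(t)\to\nu\ne0$ vaguely on $\R^d\setminus\{0\}$. The measure $\nu$ is then homogeneous of order $-\gamma$ and has no atoms. Multi-indices are denoted by $\ba$. Potter's bounds and Karamata's theorem are used as in \citet{BGT87}.

\medskip
{\it Structure of the paper.} Section~\ref{sec:pop} states the population results. Section~\ref{sec:sample} contains the sample version, examples and a comparison of the two geometric measures. All theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\section{Geometric measures and tail behaviour}\label{sec:pop}

\subsection{Geometric quantiles}

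\subsubsection{State of the art: definition, first order behaviour and inversion}

Let $\cP$ be the set of probability measures on $\R^d$ that have mean zero, have a finite second moment, and are not concentrated on a line. Centring is a normalisation, since geometric quantiles are translation equivariant. Let $\cP_c$ be the set of compactly supported members of $\cP$. Atoms are allowed.

\begin{definition}[Geometric quantile; \citealp{Cha96}]
Let $U_P(x)=\E\|x-X\|$. For $v\in B^d$, the geometric quantile $q_P(v)$ is the unique minimiser of the strictly convex function $x\mapsto U_P(x)-\ip vx$.
\end{definition}

We parametrise the extreme levels by $t\ge1$, setting
\[
\alpha(t)=1-\frac1{2t^2},\qquad q_P(t,u)=q_P(\alpha(t)u),\qquad u\in S^{d-1}.
\]
If $\Sigma$ is the covariance matrix of $P$, the first order result of \citet{GS17} reads
\begin{equation}\label{eq:GS}
\frac{q_P(t,u)}t\underset{t\to\infty}{\longrightarrow}s_P(u)\,u,\qquad s_P(u)=\big(\tr\Sigma-\ip{\Sigma u}u\big)^{1/2}>0 .
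\end{equation}

We use the inversion formula of \citet{Kon25} in the following weak form. There is a constant $a_d\ne0$ such that the operator $\Lambda=a_d(-\Delta)^{(d+1)/2}$ satisfies
\begin{equation}\label{eq:inv}
\int\|x-y\|\,\Lambda\psi(x)\,dx=\psi(y),\qquad \psi\in C_c^\infty(\R^d),\ y\in\R^d .
\end{equation}
The function $\Lambda\psi$ is smooth and bounded, and outside the support of $\psi$,
\begin{equation}\label{eq:kernel}
\Lambda\psi=b_d\,k*\psi,\qquad k(x)=\|x\|^{-2d-1},
\end{equation}
where $b_d=0$ for odd $d$ and $b_d\ne0$ for even $d$. A short justification is recalled in Section~\ref{ss:main}.

\subsubsection{Separating light and heavy tails}

We compare two distributions through the norms of their quantiles only, and write
\[
\delta_{P,Q}(t,u)=\|q_P(t,u)\|-\|q_Q(t,u)\| .
\]

\begin{definition}
The \emph{moment index} and the \emph{quantile index} of $P\in\cP$ are
\begin{align*}
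\beta(P)&=\sup\{\gamma:\ \E\|X\|^\gamma<\infty\},\\
\kappa(P)&=\sup\Big\{\gamma:\ \sup_u|\delta_{P,Q}(t,u)|=O(t^{3-\gamma})\text{ for some }Q\in\cP_c\Big\}.
\end{align*}
\end{definition}

Both indices lie in $[2,\infty]$. Second moments enter the quantile at order $t$, by \eqref{eq:GS}, and third moments enter at order $1$ \citep{SKV23}; this explains the exponent $3-\gamma$. The index $\kappa(P)$ is the order at which the extreme quantiles of $P$ stop looking like those of a bounded random vector. It depends only on the norms of the quantiles beyond an arbitrarily high level.

\begin{definition}[Silent tail]
Let $d$ and $j\ge0$ be even. We say that $P$ has a \emph{silent tail} of index $d+1+j$ if
\begin{equation}\label{eq:silent}
t^{d+1+j}P(t\,\cdot)\underset{t\to\infty}{\longrightarrow}\frac{p(x)}{\|x\|^{2d+1+2j}}\,dx\qquad\text{vaguely on }\R^d\setminus\{0\},
\end{equation}
for a nonzero homogeneous polynomial $p\ge0$ of degree $j$. In odd dimensions no tail is called silent.
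\end{definition}

A silent tail is thus regularly varying, with a pure power normalisation and a spectral density proportional to $p$. Our main result shows that these tails are the only obstruction.

\begin{theorem}\label{thm:main}
Let $P\in\cP$. Then $\kappa(P)\ge\beta(P)$, and
\[
\kappa(P)=\beta(P)\quad\text{unless $d$ is even and $P$ has a silent tail.}
\]
In particular, equality holds whenever $d$ is odd or $\beta(P)\notin\{d+1,d+3,d+5,\dots\}$.
\end{theorem}

None of the limits \eqref{eq:silent} can be removed from the list of exceptions.

\begin{theorem}\label{thm:twin}
Let $d$ and $j\ge0$ be even, and let $p\ge0$ be a nonzero homogeneous polynomial of degree $j$. Suppose that $Q\in\cP$ dominates a positive multiple of Lebesgue measure on an open ball $B$. Then there are $P\in\cP$ and $c>0$ such that
\[
q_P(v)=q_Q(v)\qquad\text{whenever }q_Q(v)\notin B,
\]
and $P-Q$ has a smooth density which, as $\|x\|\to\infty$, equals
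\begin{equation}\label{eq:density}
c\,p(x)\|x\|^{-2d-1-2j}+O(\|x\|^{-2d-2-j}).
\end{equation}
\end{theorem}

For example, let $Q$ be the standard Gaussian, let $\alpha_0\in(0,1)$, and take the ball $B=\{q_Q(v):\|v\|<\alpha_0\}$. Then $P$ has the Gaussian quantiles at all levels $\alpha\ge\alpha_0$ and in all directions. It has $\kappa(P)=\infty$ and $\beta(P)=d+1+j$. For $d=2$ and $j=0$, its third moment is infinite.

In even dimensions, every exact coincidence of extreme quantiles is of this type.

\begin{theorem}\label{thm:exact}
Let $P,Q\in\cP$ satisfy $\delta_{P,Q}(t,\cdot)=0$ for all large $t$.
\begin{itemize}
\item[(i)] If $d$ is odd, then $P=Q$ outside a ball.
\item[(ii)] If $d$ is even and $P\ne Q$, then outside a ball $P-Q$ has a density of the form \eqref{eq:density}, for some integer $j\ge0$ and some nonzero homogeneous polynomial $p$ of degree $j$, of arbitrary sign.
\end{itemize}
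\end{theorem}

\begin{remark}
Part (i) is the locality property of \citet{Kon25}, here under a hypothesis on the norms alone. By part (ii), if $d$ is even and $Q$ has moments of all orders, then every other member of $\cP$ with the same extreme quantiles has a silent tail.
\end{remark}

\subsubsection{Characterising regular variation}

Let $\gamma>2$ be a non-integer and $m=\lfloor\gamma\rfloor$. For $x\ne0$ and a Radon measure $\nu$ on $\R^d\setminus\{0\}$ that is homogeneous of order $-\gamma$, set
\[
R(x,y)=\|x-y\|-\sum_{|\ba|\le m}\frac{(-y)^\ba}{\ba!}\,\partial^\ba\|x\|,\qquad \Phi_\nu(x)=\int R(x,y)\,\nu(dy).
\]
The integral converges because $m<\gamma<m+1$, and $\Phi_\nu$ is homogeneous of degree $1-\gamma$. For any $\gamma>2$ and $\psi\in C_c^\infty(\R^d\setminus\{0\})$, let $\Lambda_\gamma\psi$ be $\Lambda\psi$ minus its Taylor terms at the origin of degree less than $\gamma-d-1$. If $d$ is odd or $\gamma<d+1$, then $\Lambda_\gamma\psi=\Lambda\psi$.

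\begin{theorem}\label{thm:rv}
Let $P\in\cP$ and $V\in RV_{-\gamma}$, where $\gamma>2$ is not an integer.
\begin{itemize}
\item[(i)] Suppose $P\in\MRV(V,\nu)$. There is $Q\in\cP_c$ with the same moments as $P$ up to order $\lfloor\gamma\rfloor$. For every such $Q$, uniformly in $u\in S^{d-1}$,
\begin{equation}\label{eq:abel}
\frac{q_P(t,u)-q_Q(t,u)}{t^3V(t)}\underset{t\to\infty}{\longrightarrow}w(u)\,u,\qquad w(u)=(\gamma-1)\,s_P(u)^{1-\gamma}\,\Phi_\nu(u).
\end{equation}
Moreover,
\begin{equation}\label{eq:taub}
\frac{\delta_{P,Q}(t,\cdot)}{t^3V(t)}\underset{t\to\infty}{\longrightarrow}w\not\equiv0\quad\text{uniformly},
\end{equation}
and for all $\psi\in C_c^\infty(\R^d\setminus\{0\})$,
\begin{equation}\label{eq:recover}
\int\psi\,d\nu=\frac1{\gamma-1}\int\|x\|^{1-\gamma}\,\big(s_P^{\gamma-1}w\big)\Big(\frac x{\|x\|}\Big)\,\Lambda_\gamma\psi(x)\,dx .
\end{equation}
\item[(ii)] Conversely, suppose that \eqref{eq:taub} holds for some $Q\in\cP_c$ and some function $w$. Then either $P\in\MRV(V,\nu)$ with $\nu$ given by \eqref{eq:recover}, or $P$ has a silent tail of index less than $\gamma$.
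\end{itemize}
\end{theorem}

The tail therefore appears in the quantiles at order $t^3V(t)$. The next result says when knowledge of the quantiles to that order determines it. Integer indices are included.

\begin{theorem}\label{thm:compare}
Let $\gamma>2$. The implication
\[
Q\in\MRV(V,\nu)\ \text{ and }\ \sup_u|\delta_{P,Q}(t,u)|=o(t^3V(t))\quad\Longrightarrow\quad P\in\MRV(V,\nu)
\]
holds for all $P,Q\in\cP$ and all $V\in RV_{-\gamma}$ if and only if $d$ is odd or $\gamma<d+1$.
\end{theorem}

\subsection{Halfspace depth}

In this subsection $P$ is an arbitrary probability measure on $\R^d$.

\begin{definition}[Halfspace depth; \citealp{Tuk75}]
The depth $HD(x,P)$ is the infimum of $P(H)$ over the closed halfspaces $H$ containing $x$. The depth region at level $a$ is the convex set $D_P(a)=\{x:HD(x,P)\ge a\}$.
\end{definition}

A convex body is a compact convex set $K$ with nonempty interior, and $h_K$ denotes its support function. We consider the limit shape property
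\begin{equation}\label{eq:shape}
t^{-1}D_P(V(t))\underset{t\to\infty}{\longrightarrow}K\quad\text{in Hausdorff distance, with $K$ a convex body.}
\end{equation}
The origin may lie on the boundary of $K$, as happens for vectors with nonnegative components. Limits of this kind were derived from regular variation by \citet{HE17}. The converse is as follows.

\begin{theorem}\label{thm:depth}
Let $\gamma>0$.
\begin{itemize}
\item[(i)] Let $\gamma>1$, let $V\in RV_{-\gamma}$ and let $K$ be a convex body. Then \eqref{eq:shape} holds if and only if $0\in K$ and
\begin{equation}\label{eq:kesten}
\frac{P(\ip uX>t)}{V(t)}\underset{t\to\infty}{\longrightarrow}h_K(u)^\gamma\qquad\text{for all }u\in S^{d-1}.
\end{equation}
\item[(ii)] If moreover $\gamma$ is not an integer, then \eqref{eq:shape} implies $P\in\MRV(V,\nu)$, where $\nu$ is determined by $K$ and $\gamma$.
\item[(iii)] If $\gamma<1$ or $\gamma$ is an integer, there is a distribution that satisfies \eqref{eq:shape} with $V(t)=t^{-\gamma}$ and is not multivariate regularly varying.
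\end{itemize}
\end{theorem}

\section{Sample version and discussion}\label{sec:sample}

\subsection{Empirical geometric quantiles}

Let $P_n$ be the empirical measure of an i.i.d.\ sample $X_1,\dots,X_n$ from $P$. In Theorem~\ref{thm:rv} we replace $Q$ by a distribution fitted to the sample moments. Let $Q_n$ be any probability measures that depend measurably on the sample, are supported in a fixed ball, and almost surely have the same moments as $P_n$ up to order $\lfloor\gamma\rfloor$ for all large $n$. Such measures exist by Lemma~\ref{lem:moments}.

\begin{theorem}\label{thm:sample}
Let $P\in\cP\cap\MRV(V,\nu)$, where $V\in RV_{-\gamma}$ and $\gamma>2$ is not an integer. Let $w$ be as in \eqref{eq:abel} and let $t_n\to\infty$. Then
\[
\sup_{u\in S^{d-1}}\bigg\|\frac{q_{P_n}(t_n,u)-q_{Q_n}(t_n,u)}{t_n^3V(t_n)}-w(u)\,u\bigg\|\longrightarrow0\quad\text{in probability}
\]
if and only if $nV(t_n)\to\infty$.
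\end{theorem}

\begin{remark}
For $V(t)=t^{-\gamma}$ and $\alpha_n=\alpha(t_n)$, the condition is $n(1-\alpha_n)^{\gamma/2}\to\infty$. The leading term needs no such condition. By Lemma~\ref{lem:first}, applied after centring, $q_{P_n}(t_n,u)/t_n\to s_P(u)u$ almost surely for every $P\in\cP$ and every $t_n\to\infty$. The corresponding statement in \citet[Theorem~3.4]{SKV23} assumes $n(1-\alpha_n)^3\to\infty$.
\end{remark}

\subsection{Illustration and discussion}

\begin{example}[A Student distribution with a silent tail]
Let $P$ be the standard Student distribution with $d+1$ degrees of freedom. Then
\[
U_P(x)=\sqrt{d+1+\|x\|^2},\qquad q_P(v)=\sqrt{d+1}\;\frac v{\sqrt{1-\|v\|^2}} .
\]
Indeed, stereographic projection turns the uniform measure on $S^d$ into a multiple of $(1+\|y\|^2)^{-d}dy$, and the chordal distance into $2\|x-y\|(1+\|x\|^2)^{-1/2}(1+\|y\|^2)^{-1/2}$. The mean chordal distance from a point is constant. Hence $\int\|x-y\|(1+\|y\|^2)^{-d-1/2}dy$ is proportional to $(1+\|x\|^2)^{1/2}$, and it remains to rescale and use $U_P(x)\sim\|x\|$.

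For $d=2$ the third moment is infinite, yet $\|q_P(t,u)\|-s_P(u)t=O(1/t)$, as for a spherical distribution with compact support. With $3.2$ degrees of freedom, this difference has exact order $t^{-0.2}$, by Theorem~\ref{thm:rv}. Here the lighter tail gives the slower convergence.
\end{example}

\begin{example}[Isotropic tails]
For $\nu(dy)=\|y\|^{-d-\gamma}dy$, analytic continuation of the composition formula for Riesz kernels \citep[Chapter~V]{Ste70} gives
\[
\Phi_\nu(u)=\pi^{d/2}\,\frac{\Gamma(\frac{d+1}2)\,\Gamma(-\frac\gamma2)\,\Gamma(\frac{\gamma-1}2)}{\Gamma(-\frac12)\,\Gamma(\frac{d+\gamma}2)\,\Gamma(\frac{d+1-\gamma}2)} .
\]
For even $d$, the right-hand side vanishes exactly at the silent indices $d+1,d+3,\dots$. For odd $d$, these zeros are cancelled by poles of $\Gamma(-\gamma/2)$. This formula is not used in the proofs.
\end{example}

Neither geometric measure is always the more informative. For $\gamma>2$, the following table records whether regular variation can be recovered, in the sense of Theorems~\ref{thm:compare} and~\ref{thm:depth}.

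\begin{center}
\begin{tabular}{lll}
\toprule
 & $\gamma$ non-integer & $\gamma$ integer\\
\midrule
$d$ odd, or $\gamma<d+1$ & from both & from geometric quantiles only\\
$d$ even and $\gamma\ge d+1$ & from halfspace depth only & from neither alone\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:main}

The first three steps are stated in the generality needed for the other theorems.

\paragraph{Step 1: from quantile norms to potentials.}
Put $\sgn(x)=x/\|x\|$ for $x\ne0$. We have $x=q_P(v)$ if and only if $v$ is a subgradient of $U_P$ at $x$, that is,
\begin{equation}\label{eq:sub}
v=\int\sgn(x-y)\,P(dy)
\end{equation}
for some choice of $\sgn(0)$ in the closed unit ball. Since $P$ is not concentrated on a line, every such $v$ lies in $B^d$. By strict convexity, the conjugate $U_P^*(v)=\sup_x\{\ip vx-U_P(x)\}$ is $C^1$ on $B^d$, with gradient $q_P$. For $P\in\cP$, Jensen's inequality gives $\|x\|<U_P(x)\le(\|x\|^2+\tr\Sigma)^{1/2}$. Therefore
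\begin{equation}\label{eq:boundary}
-\big(\tr\Sigma\,(1-\|v\|^2)\big)^{1/2}\le U_P^*(v)\le0 .
\end{equation}

We need a uniform version of \eqref{eq:GS}. The variance identity in its proof also appears in \citet[Proposition~3.6]{SKV26}.

\begin{lemma}\label{lem:first}
Let $P_n,P\in\cP$ and suppose that $P_n\to P$ weakly, with convergence of second moments. Let $x_n=q_{P_n}(v_n)$. Then $\|x_n\|\to\infty$ if and only if $\|v_n\|\to1$. In that case, writing $v_n=\alpha(t_n)u_n$, we have $x_n/t_n-s_P(u_n)u_n\to0$.
\end{lemma}

\begin{proof}
Suppose $\|v_n\|\to1$. By \eqref{eq:boundary}, $U_{P_n}(x_n)-\|x_n\|\le-U_{P_n}^*(v_n)\to0$. A finite limit point $x$ of $(x_n)$ would satisfy $U_P(x)\le\|x\|$, which is impossible.

Now suppose $r_n=\|x_n\|\to\infty$. Passing to a subsequence, assume $x_n/r_n\to\theta$. The functions $g_n(y)=r_n(\sgn(x_n-y)-\sgn(x_n))$ satisfy $\|g_n(y)\|\le2\|y\|$ and converge locally uniformly to $-(y-\ip y\theta\theta)$. Hence $v_n\to\theta$ by \eqref{eq:sub}. Since $\|y\|^2$ is uniformly integrable under $(P_n)$,
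\[
r_n^2(1-\|v_n\|^2)=\int\|g_n\|^2dP_n-\Big\|\int g_n\,dP_n\Big\|^2+O\big(r_n^2P_n(\{x_n\})\big)\longrightarrow s_P(\theta)^2 .
\]
Finally $1-\|v_n\|^2\sim t_n^{-2}$, so $r_n/t_n\to s_P(\theta)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $P,Q\in\cP$, $\varphi=U_P-U_Q$ and $V\in RV_{-\gamma}$ with $\gamma>2$.
\begin{itemize}
\item[(i)] If $\delta_{P,Q}(t,\cdot)=0$ for all large $t$, then $\varphi$ has compact support.
\item[(ii)] If $\sup_u|\delta_{P,Q}(t,u)|=O(t^3V(t))$, then $\varphi(x)=O(\|x\|V(\|x\|))$ as $\|x\|\to\infty$.
\item[(iii)] If $\delta_{P,Q}(t,\cdot)/(t^3V(t))\to w$ uniformly, then for all $x\ne0$,
\begin{equation}\label{eq:Phi}
\frac{\varphi(tx)}{tV(t)}\underset{t\to\infty}{\longrightarrow}\Phi(x):=\frac{\|x\|^{1-\gamma}}{\gamma-1}\,\big(s_P^{\gamma-1}w\big)\Big(\frac x{\|x\|}\Big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $G=U_Q^*-U_P^*$. Near the boundary of $B^d$, consider the continuous vector field
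\[
W=\frac{q_P+q_Q}{\|q_P\|+\|q_Q\|}.
\]
It satisfies $\|W\|\le1$ and
\begin{equation}\label{eq:W}
-\ip{\nabla G}W=\ip{q_P-q_Q}W=\|q_P\|-\|q_Q\| .
\end{equation}
By Lemma~\ref{lem:first}, $W(v)-\sgn(v)\to0$ uniformly as $\|v\|\to1$.

Let $t$ be large. By Peano's theorem there is a maximal solution $c:[0,T)\to B^d$ of $c'=W(c)$ with $c(0)=\alpha(t)u$. Its norm increases with speed $1+o(1)$. So $T=O(t^{-2})$, and by maximality $\|c(\tau)\|\to1$ as $\tau\to T$. By \eqref{eq:boundary}, $G(c(\tau))\to0$. We integrate \eqref{eq:W} along $c$ and change variables by writing $c(\tau)=\alpha(\sigma)u_\sigma$. Since $\alpha'(\sigma)=\sigma^{-3}$,
\begin{equation}\label{eq:G}
G(\alpha(t)u)=\int_t^\infty\delta_{P,Q}(\sigma,u_\sigma)\,(1+o(1))\,\frac{d\sigma}{\sigma^3},\qquad \|u_\sigma-u\|=O(t^{-2}).
\end{equation}
The error terms are uniform in $u$ and in $\sigma\ge t$ as $t\to\infty$.

In case (i), $G$ therefore vanishes near the boundary. In case (ii), Karamata's theorem gives $G(\alpha(t)u)=O(tV(t))$ uniformly. In case (iii), $w$ is continuous, being a uniform limit, and
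\[
\frac{G(\alpha(t)u)}{tV(t)}\longrightarrow\frac{w(u)}{\gamma-1}\quad\text{uniformly in }u.
\]
In the last two cases $\delta_{P,Q}=o(t)$, so $s_P=s_Q$.

Let $v_P$ and $v_Q$ be subgradients of $U_P$ and $U_Q$ at $x=r\theta$, where $\theta\in S^{d-1}$. We have $U_P(x)=\ip{v_P}x-U_P^*(v_P)$ and $U_Q(x)\ge\ip{v_P}x-U_Q^*(v_P)$. Together with the symmetric relations, this gives
\[
G(v_Q)\le\varphi(x)\le G(v_P).
\]
By Lemma~\ref{lem:first}, as $r\to\infty$ we have $v_P=\alpha(t)u$ with $t\sim r/s_P(\theta)$ and $u-\theta\to0$, uniformly in $\theta$. The same holds for $v_Q$, with $s_Q$ in place of $s_P$. Since $tV(t)\sim s_P(\theta)^{\gamma-1}rV(r)$, all three claims follow.
\end{proof}

\paragraph{Step 2: from potentials to tails.}
We first recall why \eqref{eq:inv} and \eqref{eq:kernel} hold. The inverse Fourier transform of $\|\xi\|^{d+1}$ is radial and homogeneous of degree $-2d-1$. Away from the origin it is therefore a multiple of $k$. This multiple is zero exactly when $\|\xi\|^{d+1}$ is a polynomial, that is, when $d$ is odd. This proves \eqref{eq:kernel}. Next, $\Delta\|x\|=(d-1)/\|x\|$, and the Fourier transform of $1/\|x\|$ is a nonzero multiple of $\|\xi\|^{1-d}$ \citep[Chapter~V]{Ste70}. The function $(-\Delta)^{(d-1)/2}\psi$ is $O(\|x\|^{1-2d})$ and its gradient is $O(\|x\|^{-2d})$. Green's formula thus has no boundary term at infinity, and gives \eqref{eq:inv}.

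By Fubini's theorem, with $\varphi=U_P-U_Q$,
\begin{equation}\label{eq:weak}
\int\psi\,d(P-Q)=\int\varphi(x)\,\Lambda\psi(x)\,dx,\qquad\psi\in C_c^\infty(\R^d).
\end{equation}
For a function $\chi$ whose moments of order $j$ converge absolutely, define $p_j^\chi$ by
\[
\frac{p_j^\chi(x)}{\|x\|^{2d+1+2j}}=b_d\sum_{|\ba|=j}\frac{(-1)^j}{\ba!}\Big(\int z^\ba\chi(z)\,dz\Big)\,\partial^\ba k(x).
\]
If $\chi$ is continuous with compact support, Taylor's formula gives, for each $N$,
\begin{equation}\label{eq:multipole}
b_d\,k*\chi(x)=\sum_{j=0}^N\frac{p_j^\chi(x)}{\|x\|^{2d+1+2j}}+O(\|x\|^{-2d-2-N}),\qquad\|x\|\to\infty .
\end{equation}

\begin{lemma}\label{lem:poly}
Let $d$ be even. The map from the moments of order $j$ of $\chi$ to $p_j^\chi$ is a linear bijection onto the space of homogeneous polynomials of degree $j$.
\end{lemma}

\begin{proof}
By induction on $j$, the map $p\mapsto\|x\|^{2d+1+2j}\,p(\partial)k$ sends this space into itself. It suffices to show that it is injective. Suppose $p(\partial)k=0$ away from the origin. Then the inverse Fourier transform of $p(\xi)\|\xi\|^{d+1}$ is supported at the origin, so $p(\xi)\|\xi\|^{d+1}$ is a polynomial. Since $d+1$ is odd and $\|\xi\|$ is not a rational function, $p=0$.
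\end{proof}

\begin{proposition}\label{prop:master}
Let $P,Q\in\cP$ and $V\in RV_{-\gamma}$ with $\gamma>2$. If $d$ is even, assume $\gamma\notin\{d+1,d+2,\dots\}$. Suppose $\sup_u|\delta_{P,Q}(t,u)|=O(t^3V(t))$. Then for $\psi\in C_c^\infty(\R^d\setminus\{0\})$,
\begin{equation}\label{eq:master}
\int\psi(y/t)\,(P-Q)(dy)=\sum_{0\le j<\gamma-d-1}t^{-d-1-j}\int\frac{\psi(x)\,p_j(x)}{\|x\|^{2d+1+2j}}\,dx+V(t)\,I_t(\psi),
\end{equation}
where $I_t(\psi)=O(1)$. Here $p_j$ is a homogeneous polynomial of degree $j$ that does not depend on $\psi$ or $t$, and all $p_j$ are zero if $d$ is odd. Under the hypothesis of Lemma~\ref{lem:transfer}(iii), $I_t(\psi)\to\int\Phi\,\Lambda_\gamma\psi$.
\end{proposition}

\begin{proof}
By \eqref{eq:weak} and scaling, the left-hand side equals $t^{-1}\int\varphi(tx)\Lambda\psi(x)\,dx$. Put
\[
I_t(\psi)=\int\frac{\varphi(tx)}{tV(t)}\,\Lambda_\gamma\psi(x)\,dx .
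\]
The function $\varphi$ is bounded. By Lemma~\ref{lem:transfer}(ii) and Potter's bounds, for each $\eps>0$, all large $t$ and all $x\ne0$,
\begin{equation}\label{eq:potter}
\frac{|\varphi(tx)|}{tV(t)}\le C_\eps\max\big(\|x\|^{1-\gamma-\eps},\|x\|^{1-\gamma+\eps}\big).
\end{equation}
For bounded $\|tx\|$, this uses $1/(tV(t))\le t^{\gamma-1+\eps}$.

For small $\eps$, the right-hand side of \eqref{eq:potter} is integrable against $|\Lambda_\gamma\psi|$. There are three cases.
\begin{itemize}
\item If $d$ is odd, $\Lambda_\gamma\psi=\Lambda\psi$ has compact support in $\R^d\setminus\{0\}$.
\item If $d$ is even and $\gamma<d+1$, then $|\Lambda_\gamma\psi(x)|\le C(1+\|x\|)^{-2d-1}$ and $1-\gamma>-d$.
\item If $d$ is even and $\gamma>d+1$, let $J$ be the integer with $J<\gamma-d-1<J+1$. Then $|\Lambda_\gamma\psi(x)|\le C\min(\|x\|^J,\|x\|^{J+1})$, and $J+1-\gamma<-d<J+2-\gamma$.
\end{itemize}
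This proves $I_t(\psi)=O(1)$, and the last claim follows by dominated convergence.

Only the third case has Taylor terms. There, the moments of $\varphi$ of order at most $J$ converge absolutely. The term of index $\ba$ contributes
\[
t^{-d-1-|\ba|}\,\frac{\partial^\ba\Lambda\psi(0)}{\ba!}\int z^\ba\varphi(z)\,dz .
\]
By \eqref{eq:kernel}, $\partial^\ba\Lambda\psi(0)=b_d(-1)^{|\ba|}\int\psi\,\partial^\ba k$. This gives \eqref{eq:master} with $p_j=p_j^\varphi$.
\end{proof}

We record one consequence.
\begin{equation}\label{eq:alt}
\text{If $Q\in\cP_c$ and some $p_j\ne0$, then $P$ has a silent tail of index less than $\gamma$.}
\end{equation}
Indeed, $d$ must be even, and $Q$ does not contribute to the left-hand side of \eqref{eq:master} for large $t$. For the least $j$ with $p_j\ne0$, the convergence \eqref{eq:silent} holds with $p=p_j$ on smooth test functions. Since $P\ge0$, it holds vaguely and $p_j\ge0$. A nonzero nonnegative homogeneous polynomial has even degree.

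\paragraph{Step 3: from tails to quantiles.}
The following lemma is a form of the classical existence theorem for cubature formulas.

\begin{lemma}\label{lem:moments}
Let $P\in\cP$ have a finite moment of integer order $m\ge2$. There is a finite set $A$ such that the moments of $P$ up to order $m$ are those of some $Q\in\cP_c$ supported in $A$. Almost surely, for all large $n$, the sample moments up to order $m$ are also those of a probability measure on $A$.
\end{lemma}

\begin{proof}
Let $M(y)=(y^\ba)_{1\le|\ba|\le m}$, and let $\mathcal C$ be the convex hull of $M(\operatorname{supp}P)$. An affine function that is nonnegative on $\mathcal C$ and vanishes at $\E M(X)$ vanishes on $M(\operatorname{supp}P)$. So $\E M(X)$ lies in the relative interior of $\mathcal C$. There is thus a finite $A\subset\operatorname{supp}P$ such that the convex hull of $M(A)$ is a neighbourhood of $\E M(X)$ in the affine hull of $\mathcal C$. The sample means of $M$ lie in this affine hull and converge almost surely to $\E M(X)$. Finally, $Q$ has the mean and covariance of $P$, so $Q\in\cP_c$.
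\end{proof}

Fix an integer $m\ge2$ and put $\omega(y)=\min(\|y\|^m,\|y\|^{m+1})$. The next statement is deterministic.

\begin{proposition}\label{prop:abel}
Let $P_n$ be probability measures converging weakly to $P\in\cP$, with convergence of second moments. Let $Q_n$ be probability measures supported in a fixed ball, with the same moments as $P_n$ up to order $m$. Let $t_n\to\infty$ and $\eps_n>0$ satisfy $t_n^2\eps_n\to0$ and $t_n^{m+1}\eps_n\to\infty$. Set
\[
\mu_n=\frac{P_n(t_n\,\cdot)}{\eps_n},\qquad Z_n(u)=\frac{q_{P_n}(t_n,u)-q_{Q_n}(t_n,u)}{t_n^3\eps_n}.
\]
\begin{itemize}
\item[(i)] We have $\limsup_n\sup_u\|Z_n(u)\|\le C\limsup_n\int\omega\,d\mu_n$, where $C$ depends only on $P$ and $m$.
\item[(ii)] Suppose that the finite measures $\omega\mu_n$ converge weakly to $\omega\nu$, where $\nu$ is homogeneous of order $-\gamma$, $m<\gamma<m+1$, and $\nu=0$ is allowed. Then $Z_n(u)\to w(u)u$ uniformly, with $w$ as in \eqref{eq:abel}.
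\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $\int\omega\,d\mu_n$ is bounded. By compactness, it suffices to study $Z_n(u_n)$ along subsequences on which $u_n\to u$ and $Q_n$ converges weakly. The limit of $Q_n$ has the mean and covariance of $P$. Write $s=s_P(u)$, $v_n=\alpha(t_n)u_n$ and $x_n=q_{P_n}(v_n)$. The common mean of $P_n$ and $Q_n$ tends to $0$, so Lemma~\ref{lem:first} applies to both after centring. In particular $x_n/t_n\to su$.

We first estimate $f_n=v_n-\nabla U_{Q_n}(x_n)$. Let $\rho(x,y)=\nabla_xR(x,y)$, where the gradient of $\|x-y\|$ at $y=x$ is read as $\sgn(0)$. By Taylor's formula, $\|\rho(x,y)\|\le C\omega(y)$ for $x$ in a compact subset of $\R^d\setminus\{0\}$. By \eqref{eq:sub} and the equality of moments,
\[
\frac{f_n}{\eps_n}=\frac1{\eps_n}\int\rho\Big(\frac{x_n}{t_n},\frac y{t_n}\Big)(P_n-Q_n)(dy)=\int\rho\Big(\frac{x_n}{t_n},y\Big)\mu_n(dy)+O\Big(\frac1{t_n^{m+1}\eps_n}\Big).
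\]
Hence
\begin{equation}\label{eq:fn}
\|f_n\|/\eps_n\le C\int\omega\,d\mu_n+o(1).
\end{equation}
The functions $\rho(x_n/t_n,\cdot)/\omega$ are uniformly bounded. On $\R^d\setminus\{0,su\}$ they converge locally uniformly to a continuous function. In case (ii), the measure $\omega\nu$ has no atoms, so
\begin{equation}\label{eq:fnlim}
f_n/\eps_n\longrightarrow\int\rho(su,y)\,\nu(dy)=\nabla\Phi_\nu(su).
\end{equation}
Differentiation under the integral is justified because $R(\cdot,y)$ is locally Lipschitz with constant $C\omega(y)$.

Next we invert $\nabla U_{Q_n}$. Let $Q\in\cP_c$ and $x=r\theta$ with $r\to\infty$. The expansion $U_Q(x)=r+s_Q(\theta)^2/(2r)+O(r^{-2})$ can be differentiated twice, which gives
\[
\nabla^2U_Q(x)=\frac{I-\theta\theta^T}r+E,\qquad\|E\|=O(r^{-3}),\qquad\theta^TE\theta=\frac{s_Q(\theta)^2}{r^3}+O(r^{-4}).
\]
Block inversion with respect to $\R\theta\oplus\theta^\perp$ yields
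\begin{equation}\label{eq:hess}
\big(\nabla^2U_Q(x)\big)^{-1}=\frac{r^3}{s_Q(\theta)^2}\,\theta\theta^T+O(r^2).
\end{equation}
These estimates are uniform over $Q$ supported in a fixed ball with $s_Q$ bounded below. They therefore apply to the centred versions of $Q_n$.

By \eqref{eq:fn}, $f_n=o(t_n^{-2})$. Lemma~\ref{lem:first} then shows that $q_{Q_n}(v_n-\lambda f_n)/t_n\to su$, uniformly in $\lambda\in[0,1]$. By \eqref{eq:hess} and the inverse function theorem, the derivative of $q_{Q_n}$ on this segment is $t_n^3(s\,uu^T+o(1))$. Since $x_n=q_{Q_n}(v_n-f_n)$,
\[
Z_n(u_n)=-\big(s\,uu^T+o(1)\big)\,f_n/\eps_n .
\]
Now (i) follows from \eqref{eq:fn}. In case (ii), \eqref{eq:fnlim} and Euler's identity give the limit
\[
-\ip{su}{\nabla\Phi_\nu(su)}\,u=(\gamma-1)\Phi_\nu(su)\,u=w(u)\,u. \qedhere
\]
\end{proof}

\paragraph{Step 4: comparison of the indices.}
Lemma~\ref{lem:first} gives $\kappa(P)\ge2$. Let $\gamma\in(2,\beta(P))$ be a non-integer, $m=\lfloor\gamma\rfloor$, and let $Q$ be given by Lemma~\ref{lem:moments}. We apply Proposition~\ref{prop:abel}(i) with $P_n=P$, $Q_n=Q$, any $t_n\to\infty$ and $\eps_n=t_n^{-\gamma}$. Since $\omega(y)\le\|y\|^\gamma$, we have $\int\omega\,d\mu_n\le\E\|X\|^\gamma$. Hence $\sup_u|\delta_{P,Q}(t,u)|=O(t^{3-\gamma})$. This proves $\kappa(P)\ge\beta(P)$.

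Suppose $\kappa(P)>\beta(P)$, and choose a non-integer $\gamma$ strictly between them. Proposition~\ref{prop:master} applies with $V(t)=t^{-\gamma}$ and some $Q\in\cP_c$. If all $p_j$ were zero, we would get $P(t\le\|X\|\le2t)=O(t^{-\gamma})$, and hence $\beta(P)\ge\gamma$. So some $p_j$ is nonzero, and $P$ has a silent tail by \eqref{eq:alt}. \qed

\subsection{Proof of Theorems~\ref{thm:twin} and~\ref{thm:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
Any finitely many moments of a function $\chi\in C_c^\infty(\R^d)$ can be prescribed, because monomials are linearly independent. By Lemma~\ref{lem:poly}, we can choose $\chi$ such that
\[
p_i^\chi=0\ \ (i<j),\qquad p_j^\chi=p,\qquad p_{j+1}^\chi=0,\qquad p_{j+2}^\chi(x)=\|x\|^{j+2}.
\]
The last function is a polynomial because $j$ is even. By \eqref{eq:kernel} and \eqref{eq:multipole},
\[
\Lambda\chi(x)=p(x)\|x\|^{-2d-1-2j}+\|x\|^{-2d-3-j}+O(\|x\|^{-2d-4-j}).
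\]
So $\Lambda\chi>0$ outside a ball, even in directions where $p$ vanishes.

Let $x_0$ be the centre of $B$ and $\chi_1(x)=\chi((x-x_0)/\eta)$. For small $\eta>0$, the support of $\chi_1$ lies in $B$ and $\Lambda\chi_1>0$ outside $B$. Set
\[
P(dx)=Q(dx)+\eps\,\Lambda\chi_1(x)\,dx .
\]
Since $\Lambda\chi_1$ is bounded, $P\ge0$ for small $\eps>0$. The moments of $\Lambda\chi_1$ of order at most $2$ converge absolutely. They vanish, because its Fourier transform is $O(\|\xi\|^{d+1})$ at the origin. Thus $P$ is a probability measure with the mean and covariance of $Q$, so $P\in\cP$. The density of $P-Q$ has the form \eqref{eq:density}.

By \eqref{eq:inv}, $U_P=U_Q+\eps\chi_1$. If $q_Q(v)\notin B$, then $U_P=U_Q$ near $q_Q(v)$. This point is a local minimiser of the convex function $U_P-\ip v\cdot$, so it equals $q_P(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:transfer}(i), $\varphi=U_P-U_Q$ is supported in a ball. By \eqref{eq:weak} and \eqref{eq:kernel}, $P-Q$ has density $b_d\,k*\varphi$ outside this ball. For odd $d$, this density is zero.

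Let $d$ be even and $P\ne Q$. Then $\varphi\not\equiv0$ by \eqref{eq:weak}, so $\varphi$ has a nonzero moment by the Weierstrass theorem. Let $j$ be the least order of such a moment. Lemma~\ref{lem:poly} gives $p_j^\varphi\ne0$, and \eqref{eq:multipole} with $N=j$ concludes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:rv} and~\ref{thm:compare}}

\begin{proof}[Proof of Theorem~\ref{thm:rv}]
Let $m=\lfloor\gamma\rfloor$ and $\mu^t=P(t\,\cdot)/V(t)$. Suppose that $\mu^t\to\nu$ vaguely, allowing $\nu=0$ for the moment. Summing over dyadic annuli with Potter's bounds gives $P(\|X\|>t)=O(V(t))$. By Karamata's theorem, for $0<\eta<1$,
\begin{equation}\label{eq:tight}
\limsup_{t\to\infty}\int_{\|y\|\le\eta}\omega\,d\mu^t\le C\eta^{m+1-\gamma},\qquad\limsup_{t\to\infty}\int_{\|y\|\ge1/\eta}\omega\,d\mu^t\le C\eta^{\gamma-m}.
\end{equation}
Thus $\omega\mu^t\to\omega\nu$ weakly. Lemma~\ref{lem:moments} provides $Q$, and Proposition~\ref{prop:abel}(ii), with $\eps_n=V(t_n)$, gives \eqref{eq:abel}.

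(i) The convergence in \eqref{eq:taub} follows from \eqref{eq:abel} and \eqref{eq:W}. Now apply Proposition~\ref{prop:master}. The left-hand side of \eqref{eq:master} is $O(V(t))$ for each $\psi$, while $t^{-d-1-j}/V(t)\to\infty$ for $j<\gamma-d-1$. So all $p_j$ vanish. Dividing by $V(t)$ and letting $t\to\infty$ gives \eqref{eq:recover}. Since $\nu\ne0$, it follows that $w\not\equiv0$.

(ii) Apply Proposition~\ref{prop:master}. If some $p_j$ is nonzero, we conclude by \eqref{eq:alt}. Otherwise $\int\psi\,d\mu^t$ converges to the right-hand side of \eqref{eq:recover} for all smooth test functions. Since $\mu^t\ge0$, the limit is a Radon measure $\nu$ and the convergence is vague.

It remains to exclude $\nu=0$. In that case, the first paragraph gives $Q'\in\cP_c$ with $\delta_{P,Q'}=o(t^3V(t))$ uniformly. Hence $\delta_{Q',Q}/(t^3V(t))\to w$ uniformly. Choose $\theta$ with $w(\theta)\ne0$. By Lemma~\ref{lem:transfer}(iii), $(U_{Q'}-U_Q)(r\theta)$ is asymptotic to a nonzero multiple of $rV(r)$, which is regularly varying with non-integer index. But $Q$ and $Q'$ have compact support, so this function is a convergent power series in $1/r$ for large $r$. This is a contradiction.
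\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
If $d$ is odd or $\gamma<d+1$, the sum in \eqref{eq:master} vanishes. Proposition~\ref{prop:master} with $w=0$ gives $\int\psi(y/t)(P-Q)(dy)=o(V(t))$ for all smooth test functions. So $P\in\MRV(V,\nu)$.

Let $d$ be even and $\gamma\ge d+1$. Take for $Q$ the Student distribution with $\gamma$ degrees of freedom, so that $Q\in\MRV(t^{-\gamma},\nu)$ for some $\nu$. Let $P$ be given by Theorem~\ref{thm:twin} with $j=0$. Then $\delta_{P,Q}(t,\cdot)=0$ for large $t$. By \eqref{eq:density}, $t^\gamma(P-Q)(t\,\cdot)$ does not tend to zero, so $P\notin\MRV(t^{-\gamma},\nu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}

Write $K_t=t^{-1}D_P(V(t))$. We use the following observation. If $P(\|X\|>t)=O(V(t))$, $\eta>0$ and $u_t\to u$, then
\begin{equation}\label{eq:perturb}
P\big(|\ip{u_t-u}X|>\eta t\big)=o(V(t)).
\end{equation}
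For $g:S^{d-1}\to[0,\infty)$, let $K[g]=\{x:\ip ux\le g(u)\text{ for all }u\in S^{d-1}\}$. The next lemma is the direct implication, as in \citet{HE17}, in the sequential form that we need.

\begin{lemma}\label{lem:wulff}
Let $V\in RV_{-\gamma}$, $P(\|X\|>t)=O(V(t))$ and $t_n\to\infty$. Suppose that $P(\ip uX>at_n)/V(t_n)\to(g(u)/a)^\gamma$ for all $u\in S^{d-1}$ and $a>0$. If $K[g]$ has nonempty interior, then $K_{t_n}\to K[g]$.
\end{lemma}

\begin{proof}
Let $\eps>0$. By compactness, there are $\eta>0$ and finitely many $u_i$ such that the set $\{x:\ip{u_i}x\le g(u_i)+\eta\text{ for all }i\}$ lies in $K[g]+\eps B^d$. For large $n$, we have $P(\ip{u_i}X>(g(u_i)+\eta)t_n)<V(t_n)$ for each $i$. Hence $K_{t_n}\subset K[g]+\eps B^d$.

Since $K_{t_n}$ is convex, it remains to show that every interior point $x$ of $K[g]$ is eventually in $K_{t_n}$. Otherwise, along a subsequence, there are unit vectors $u_n\to u$ with $P(\ip{u_n}X\ge t_n\ip{u_n}x)<V(t_n)$. If $\ip ux<0$, this probability tends to $1$. If $\ip ux\ge0$, choose $a$ with $\ip ux<a<g(u)$. By \eqref{eq:perturb}, the probability is at least $((g(u)/a)^\gamma-o(1))V(t_n)$. Both cases give a contradiction.
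\end{proof}

\begin{proof}[Proof of (i)]
The ``if'' part follows from Lemma~\ref{lem:wulff}, whose tail bound is obtained by applying \eqref{eq:kesten} to the coordinate directions. Assume now \eqref{eq:shape}. A point $x_0$ of positive depth satisfies $x_0/t\in K_t$ for large $t$, so $0\in K$.

{\it Step 1: a lower bound in all directions.} If $0<a<h_K(u)$, then for large $t$ the set $K_t$ contains a point $x$ with $\ip ux>a$. Thus $P(\ip uX>at)\ge V(t)$. It follows that, for all $u$,
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}P(\ip uX>t)/V(t)\ge h_K(u)^\gamma .
\end{equation}

{\it Step 2: an upper bound in regular directions.} Let $\mathcal N$ be the set of unit outer normals at those boundary points of $K$ where the supporting hyperplane is unique. By \citet[Theorem~18.8]{Roc70},
\begin{equation}\label{eq:tangent}
K=\{x:\ip ux\le h_K(u)\text{ for all }u\in\mathcal N\}.
\end{equation}
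Let $u\in\mathcal N$ be the normal at such a point $x$, and choose $x_t\notin K_t$ with $x_t\to x$. There is a unit vector $u_t$ with $P(\ip{u_t}X\ge t\ip{u_t}{x_t})<V(t)$. The halfspace $\{y:\ip{u_t}y\ge\ip{u_t}{x_t}\}$ does not meet $K_t$. So every limit point of $u_t$ is an outer normal of $K$ at $x$, and $u_t\to u$. For every $a>h_K(u)$ and all large $t$, we obtain
\begin{equation}\label{eq:ut}
P(\ip{u_t}X\ge at)<V(t).
\end{equation}

Since $K$ is bounded, \eqref{eq:tangent} shows that the origin is interior to the convex hull of $\mathcal N$. So there are $c>0$ and finitely many $u^i\in\mathcal N$ with $\max_i\ip{u^i}y\ge2c\|y\|$ for all $y$. For large $t$ we then have $\max_i\ip{u_t^i}y\ge c\|y\|$, and \eqref{eq:ut} yields $P(\|X\|>t)=O(V(t))$. Combining \eqref{eq:perturb} and \eqref{eq:ut}, we get
\begin{equation}\label{eq:upper}
P(\ip uX>at)\le(1+o(1))V(t),\qquad u\in\mathcal N,\ a>h_K(u).
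\end{equation}

{\it Step 3: the other directions.} The set $\mathcal N$ may be finite, and this is where $\gamma>1$ is needed. Consider
\[
\mathcal C=\bigg\{(u,a)\in\R^d\times(0,\infty):\ \limsup_{t\to\infty}\frac{\E(\ip uX-at)_+}{tV(t)}\le\frac a{\gamma-1}\bigg\}.
\]
This is a convex cone, because the positive part is sublinear. We have
\[
\E(\ip uX-at)_+=a\int_t^\infty P(\ip uX>a\sigma)\,d\sigma .
\]
So, by \eqref{eq:upper} and Karamata's theorem, $(u,a)\in\mathcal C$ whenever $u\in\mathcal N$ and $a>h_K(u)$. The closure of $\mathcal C$ therefore contains $(0,1)$ and all the points $(u,h_K(u))$ with $u\in\mathcal N$.

Suppose that a linear form $(u,a)\mapsto\ip ux-ab$ is nonpositive at these points. Then $b\ge0$ and, by \eqref{eq:tangent}, $x\in bK$. So the form is nonpositive on the epigraph of $h_K$. By separation, the closure of $\mathcal C$ contains this epigraph. A convex set contains the interior of its closure, so $(u,a)\in\mathcal C$ for all $u$ and all $a>h_K(u)$.

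Fix $u\in S^{d-1}$ and put $\bar F(t)=P(\ip uX>t)$. Replacing $t$ by $t/a$ and letting $a\downarrow h_K(u)$ gives the upper bound in
\[
\lim_{t\to\infty}\frac1{tV(t)}\int_t^\infty\bar F(\sigma)\,d\sigma=\frac{h_K(u)^\gamma}{\gamma-1}.
\]
The lower bound follows from \eqref{eq:lower}. For $0<\lambda<1$, monotonicity of $\bar F$ now gives
\[
\frac{\bar F(t)}{V(t)}\le\frac1{(1-\lambda)tV(t)}\int_{\lambda t}^t\bar F(\sigma)\,d\sigma\longrightarrow h_K(u)^\gamma\,\frac{\lambda^{1-\gamma}-1}{(\gamma-1)(1-\lambda)} .
\]
Letting $\lambda\uparrow1$ and using \eqref{eq:lower}, we obtain \eqref{eq:kesten}.
\end{proof}

\begin{proof}[Proof of (ii)]
We use the following theorem (\citealp[Theorem~1.1]{BDM02}; \citealp[Corollary~2]{BL09}). Let $V\in RV_{-\gamma}$, where $\gamma>0$ is not an integer. Suppose that $P(\ip uX>t)/V(t)$ has a finite limit for every $u$, and that these limits are not all zero. Then $P\in\MRV(V,\nu)$, and the limits determine $\nu$. By (i), these hypotheses hold.
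\end{proof}

\begin{proof}[Proof of (iii)]
Let $\sigma_0,\sigma_1$ be probability measures with compact support in $\R^d\setminus\{0\}$. For $\lambda\in[0,1]$, put
\[
\sigma_\lambda=(1-\lambda)\sigma_0+\lambda\sigma_1,\qquad g_\lambda(u)^\gamma=\int\ip u\theta_+^\gamma\,\sigma_\lambda(d\theta).
\]
Let $\nu_\lambda$ be the image of $\gamma r^{-\gamma-1}dr\,\sigma_\lambda(d\theta)$ under $(r,\theta)\mapsto r\theta$. Define $X=Z\Theta$, where $Z$ has survival function $r^{-\gamma}$ on $[1,\infty)$. Given $Z=r$, the vector $\Theta$ has law $\sigma_{\lambda(r)}$, with $\lambda(r)=\sin^2\sqrt{\log r}$.

We have $\lambda(tr)-\lambda(t)\to0$ for each $r>0$. Hence, along any $t_n\to\infty$ with $\lambda(t_n)\to\lambda$, dominated convergence gives
\[
t_n^\gamma P(t_n\,\cdot)\to\nu_\lambda,\qquad t_n^\gamma P(\ip uX>at_n)\to(g_\lambda(u)/a)^\gamma .
\]
If $\nu_0$ and $\nu_1$ are not proportional, $P$ is not multivariate regularly varying. If $K[g_\lambda]$ is a convex body that does not depend on $\lambda$, then \eqref{eq:shape} holds by Lemma~\ref{lem:wulff}. We choose $\sigma_0$ and $\sigma_1$ with both properties.

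{\it Integer $\gamma$.} Let $\sigma_0$ be uniform on $S^{d-1}$ and $\sigma_1=(1+Y)\sigma_0$, where $Y(\theta)=\operatorname{Re}(\theta_1+i\theta_2)^{\gamma+2}$. The spherical harmonic $Y$ has the parity of $\gamma$ and is orthogonal to polynomials of degree at most $\gamma$. Hence $2\int\ip u\theta_+^\gamma Y\,d\sigma_0=\int\ip u\theta^\gamma Y\,d\sigma_0=0$. So $g_\lambda$ is a positive constant that does not depend on $\lambda$.

{\it The case $\gamma<1$.} Let $\sigma_0$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let $\xi$ be uniform on $\{-1,1\}^d$. Let $\sigma_1$ be the mixture of $\sigma_0$ and the law of $d^{-1/\gamma}\xi$, with weight $(1-\gamma)/2$ on the latter. Put $\eta=\lambda(1-\gamma)/2$. By symmetry, assume that $|u_1|=\max_i|u_i|$. Subadditivity and concavity of $r\mapsto r^\gamma$ give
\begin{align*}
2d\,g_\lambda(u)^\gamma&=(1-\eta)\sum_i|u_i|^\gamma+\eta\,\E|\ip u\xi|^\gamma\ \ge\ |u_1|^\gamma+(1-2\eta)\sum_{i\ge2}|u_i|^\gamma\\
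&\ge|u_1|^\gamma+\gamma|u_1|^{\gamma-1}\sum_{i\ge2}|u_i|\ \ge\ \Big(\sum_i|u_i|\Big)^\gamma,
\end{align*}
with equality when $u$ is a coordinate direction. So $K[g_\lambda]=(2d)^{-1/\gamma}[-1,1]^d$ for every $\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

Let $m=\lfloor\gamma\rfloor$, $\eps_n=V(t_n)$ and $\mu_n=P_n(t_n\,\cdot)/V(t_n)$. Almost surely, $P_n\to P$ weakly with convergence of second moments. So Proposition~\ref{prop:abel} applies to almost every sample, along any subsequence. Also $\E\mu_n=\mu^{t_n}$, in the notation of \eqref{eq:tight}.

Suppose $nV(t_n)\to\infty$. For continuous $\psi$ with compact support in $\R^d\setminus\{0\}$, the mean of $\int\psi\,d\mu_n$ tends to $\int\psi\,d\nu$. Its variance is at most $(nV(t_n))^{-1}\int\psi^2d\mu^{t_n}$, which tends to $0$. By \eqref{eq:tight} and Markov's inequality, $\int\psi\omega\,d\mu_n\to\int\psi\omega\,d\nu$ in probability for every bounded continuous $\psi$. Hence every subsequence has a further subsequence along which $\omega\mu_n\to\omega\nu$ weakly, almost surely. Proposition~\ref{prop:abel}(ii) gives the required convergence.

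Conversely, suppose that the convergence holds and that $nV(t_n)$ is bounded along a subsequence. Passing to a further subsequence, we may assume that the convergence is almost sure. Fix $\eta\in(0,1)$ and let $A_n=\{\max_{i\le n}\|X_i\|\le\eta t_n\}$. Since $nP(\|X\|>\eta t_n)$ is bounded, the probabilities of the $A_n$ stay bounded away from zero.

Given $A_n$, the observations are i.i.d.\ with law $P$ conditioned on $\{\|X\|\le\eta t_n\}$. By \eqref{eq:tight},
\[
\E\Big[\int\omega\,d\mu_n\,\Big|\,A_n\Big]\le C_1\eta^{m+1-\gamma}
\]
for large $n$, with $C_1$ independent of $\eta$. By Markov's inequality, the events $\{\int\omega\,d\mu_n\le2C_1\eta^{m+1-\gamma}\}$ have probabilities bounded away from zero. So, with positive probability, infinitely many of them occur. Along the corresponding indices, Proposition~\ref{prop:abel}(i) gives $\sup_u|w(u)|\le2CC_1\eta^{m+1-\gamma}$. Letting $\eta\to0$ yields $w\equiv0$, which contradicts Theorem~\ref{thm:rv}(i). \qed

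\section{Conclusion}\label{sec:concl}

Under finite variance, the tail is absent from the leading term of an extreme geometric quantile. For a non-integer index it reappears at order $t^3V(t)$, once the moment terms are removed, and the sample quantiles recover it exactly when $nV(t_n)\to\infty$. In odd dimensions, the extreme quantiles always determine the moment index. In even dimensions they can miss it, but only for silent tails, and each such tail can be missed entirely. The limit shape of the depth regions fails to determine the tail at a different set of indices: the integers and those below $1$.

Two questions are not settled here. At integer indices, Theorems~\ref{thm:main} and~\ref{thm:compare} apply, but we have not given an expansion like \eqref{eq:abel}, in which truncated moments would have to appear. We have also treated all distributions with moments of every order as one class, and have not studied how far extreme geometric quantiles distinguish rates of decay within it.

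\end{document}
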